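\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{problem}[thm]{Problem}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\med}{median}

\begin{document}
\title{Common tangents in the game of two cars: a short proof under a corrected distance condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chaudhari and Chakraborty stated that, in the game of two cars with a faster and more agile pursuer, the saddle-point trajectories follow two turning circles and then a common tangent whenever the initial distance $d$ is at least $2+2\pi k$. Here $k>1$ is the speed ratio and the unit of length is the evader's turning radius. This statement is shown to be false: it fails at an explicit configuration whenever $50\le d<1/(2\sqrt{k-1})$. A short elementary proof is then given of a corrected statement. If $d\ge20(k+1)$ and $d^{2}\ge32k/(k-1)$, then for all initial headings there is a saddle point in non-anticipative strategies whose trajectories follow a common tangent, and its value is the $\min$--$\max$ of a $2\times2$ matrix. The second condition follows from the first when $k\ge1.02$, and its order is sharp as $k\to1$. The other distances between the original and the corrected threshold are not settled.
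\end{abstract}

\begin{IEEEkeywords}
Game of two cars, Dubins vehicle, saddle point, support function
\end{IEEEkeywords}

\section{Introduction}

In the game of two cars, posed by Isaacs \cite{isaacs}, two vehicles move forward in the plane with bounded speed and bounded curvature. One wants to reach the other quickly, and the other wants to delay this. We consider point capture by a pursuer that has both the higher speed and the smaller turning radius.

Cockayne \cite{cockayne} determined when capture is possible from every initial state. Optimal play has been studied by backward integration of characteristics, for identical cars in \cite{merz} and for unequal ones in \cite{bera}. Simakova \cite{simakova} treats optimal controls and the value in a region of the state space, which we have not been able to compare with ours. Recent feedback laws for related pursuit problems \cite{wang,patra} come with upper bounds on the capture time.

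The closest work is that of Chaudhari and Chakraborty \cite{cc}. Their main theorem \cite[Theorem 31]{cc} says that, beyond an explicit initial distance, each car optimally turns along a circle of minimum radius and then drives along a common tangent of the two circles. They select the tangent by a $2\times2$ matrix game. Their argument develops a theory of continuous subsets of reachable sets, compares several such subsets case by case, and ends with the minimum principle. We know of no other proof.

That theorem cannot be proved at its stated strength, because it is false when the speeds are nearly equal. We prove it under a stronger distance condition, by giving each player an explicit strategy. The only tool is a function that measures how far a car can advance in a given direction. The contributions are the following.
\begin{enumerate}
\item Under conditions (\ref{eq:D1}) and (\ref{eq:D2}) below, we construct a saddle point in non-anticipative strategies, compute its value, and show that its trajectories follow a common tangent. The proof uses only calculus and does not assume that a saddle point exists.
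\item We give a counterexample under the distance condition of \cite{cc}. It shows that the threshold must grow like $(k-1)^{-1/2}$ as the speed ratio $k$ tends to one.
\end{enumerate}

The common-tangent description and the use of a matrix game come from \cite{cc}. Maximizing a difference of support functions is the programmed maximin of Krasovskii and Subbotin \cite{ks}. Capture by following the evader's track is an idea of Isaacs \cite{isaacs}, and we join the track by a circle--line--circle path of Dubins \cite{dubins}. Both of our strategies must cope with an opponent who has two equally good options, a dilemma discussed in \cite{isaacs,dorothy}.

Sections \ref{sec:problem} and \ref{sec:prelim} set up the game and two lemmas. Section \ref{sec:main} states the results, which are proved in Sections \ref{sec:proof1} and \ref{sec:proof2}.

\section{Problem Formulation}\label{sec:problem}

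Write $u_\phi=(\cos\phi,\sin\phi)$ and $n_\phi=u_{\phi+\pi/2}$. The pursuer ($c=p$) and the evader ($c=e$) obey
\[
\dot z_c=v_c u_{\theta_c},\qquad \dot\theta_c=v_cw_c,\qquad 0\le v_c\le V_c,\qquad |w_c|\le1/r_c ,
\]
with measurable inputs $a_c=(v_c,w_c)$. As in \cite{cc}, a car may slow down or stop. The capture time $T(a_p,a_e)$ is the first time at which $z_p=z_e$. Inputs after that time are ignored.

\begin{assumption}\label{ass}
$V_p>V_e$ and $r_p<r_e$. We choose units and axes so that $V_e=r_e=1$, $V_p=k>1$, $r_p=r<1$, $z_p(0)=0$ and $z_e(0)=(d,0)$.
\end{assumption}

\begin{defn}
A \emph{strategy} is a map from the opponent's inputs to one's own that is non-anticipative \cite{ek}: inputs that agree on $[0,t]$ receive responses that agree on $[0,t]$. A \emph{play} of a pair $(\gamma_p,\gamma_e)$ of strategies is a pair of inputs, each of which is the response to the other. The pair is a \emph{saddle point} with value $T^*$ if it has a play and
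\[
T(\gamma_p[a_e],a_e)\le T^*\le T(a_p,\gamma_e[a_p])\qquad\text{for all inputs }a_p,a_e .
\]
\end{defn}

In \cite{cc} strategies are written as functions of the current state, with no solution concept specified for the closed loop. Any such law that determines a unique motion for each input of the opponent is a strategy in our sense. The strategies constructed below observe only positions and headings, but they use memory.

\begin{problem}
Find distances $d$ at which, for all initial headings, the game has a saddle point whose plays follow two turning circles and a common tangent at full speed.
\end{problem}

Three conditions on the distance will appear:
\begin{align}
d&\ge2+2\pi k,\label{eq:D0}\\
d&\ge20(k+1),\label{eq:D1}\\
d^2&\ge32k/(k-1).\label{eq:D2}
\end{align}
The claim of \cite[Theorem 31 and Section X]{cc} is that (\ref{eq:D0}) suffices.

\section{Preliminaries}\label{sec:prelim}

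\subsection{Progress of one car in a given direction}

Consider a car with top speed $V$ and turning radius $\rho$. We treat its heading $\theta(t)$ as a continuous real function. The possible choices, called \emph{lifts}, differ by multiples of $2\pi$. The car \emph{steers $\theta$ to $\phi$} if it moves at full speed, turns at the maximal rate until $\theta=\phi$, and then goes straight. Put
\[
g(\beta)=|\beta|-\sin|\beta|,\qquad\text{so that}\qquad g'(\beta)=\sgn(\beta)(1-\cos\beta),\quad g''(\beta)=\sin|\beta| .
\]
The function $g$ is even and strictly increasing in $|\beta|$. With $\beta=\phi-\theta(t)$, define
\[
h(\phi,t)=\ip{z(t)}{u_\phi}-\rho\,g(\beta).
\]
Primes on such functions denote derivatives in $\phi$. Since $\rho|\dot\theta|\le v$,
\begin{equation}\label{eq:rate}
\partial_th=v\cos\beta+\rho\,g'(\beta)\dot\theta\in[-3v,\,v],
\end{equation}
and $\partial_th=V$ for a car that steers $\theta$ to $\phi$.

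An arc of radius $\rho$ on which the heading runs from $\theta$ to $\phi$, or from $\phi$ to $\theta$, has length $\rho|\beta|$ and displacement
\begin{equation}\label{eq:arc}
\rho\sin|\beta|\,u_\phi-\rho\,g'(\beta)\,n_\phi .
\end{equation}
Hence a car that steers $\theta$ to $\phi$ satisfies, once its turn is over,
\begin{equation}\label{eq:line}
z(t)=q(\phi)+Vt\,u_\phi,\qquad\text{where } q(\phi):=h(\phi,0)u_\phi+h'(\phi,0)n_\phi .
\end{equation}
Part (a) of the next lemma is a support-function form of the description of the reachable set in \cite{ch}.

\begin{lem}\label{lem:support}
(a) If $|\phi-\theta(0)|\le\pi$ and $Vt\ge\pi\rho$, then every motion satisfies
\[
\ip{z(t)}{u_\phi}\le h(\phi,0)+Vt .
\]
If $Vt>\pi\rho$ and equality holds, the car steers to $\phi$ a lift that starts within $\pi$ of $\phi$.

(b) If $|\psi-\phi|\le\pi$, then $h(\psi,0)\le\ip{q(\phi)}{u_\psi}$.
\end{lem}

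\begin{IEEEproof}
(a) Let $\alpha=|\phi-\theta(0)|$ and let $S\le Vt$ be the distance travelled. After a distance $\ell$, the angle between the heading and $u_\phi$ is at least $(\alpha-\ell/\rho)_+$. Therefore
\[
\ip{z(t)-z(0)}{u_\phi}\le\int_0^S\cos\big((\alpha-\ell/\rho)_+\big)\,d\ell=S+\rho\,g\big((\alpha-S/\rho)_+\big)-\rho\,g(\alpha).
\]
As $g(x)\le x$ on $[0,\pi]$, the right side is at most $\max(S,\rho\alpha)-\rho g(\alpha)\le Vt-\rho g(\alpha)$. When $Vt>\pi\rho$, equality forces $S=Vt$ and forces the angle to equal $(\alpha-\ell/\rho)_+$ throughout.

(b) We have $q'(x)=(h+h'')n_x=-\rho|x-\theta(0)|\,n_x$. Thus
\[
\ip{q(\phi)}{u_\psi}-h(\psi,0)=\ip{q(\phi)-q(\psi)}{u_\psi}=\int_\psi^\phi\rho\,|x-\theta(0)|\sin(x-\psi)\,dx\ge0 .
\]
\end{IEEEproof}

\subsection{Common tangents and the matrix game}

For each car take the two lifts with $\theta_c^-(0)\in[0,2\pi)$ and $\theta_c^+=\theta_c^--2\pi$, and let $h_c^\pm$ be the corresponding functions. Signs $i,j\in\{+,-\}$ are also read as $\pm1$. Put $I=[-\pi/4,\pi/4]$ and $F_{ij}=h_e^j-h_p^i$, so that
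\[
F_{ij}(\phi,0)=d\cos\phi+r\,g\big(\phi-\theta_p^i(0)\big)-g\big(\phi-\theta_e^j(0)\big).
\]
Define
\[
M_{ij}=\max_{\phi\in I}F_{ij}(\phi,0),\qquad W=\min_i\max_jM_{ij}.
\]

Assume (\ref{eq:D0}). At $t=0$ we have $F_{ij}''\le2-d\cos\phi<0$ on $I$ and $|F_{ij}'+d\sin\phi|\le4<d/\sqrt2$. So the maximum is attained at the unique critical point $\phi_{ij}$ in $I$, and
\begin{equation}\label{eq:small}
|\sin\phi_{ij}|\le4/d .
\end{equation}

\begin{defn}
In the \emph{tangent play} $(i,j)$, the pursuer steers $\theta_p^i$ and the evader steers $\theta_e^j$ to $\phi_{ij}$.
\end{defn}

By (\ref{eq:line}), the equation $F'_{ij}(\phi_{ij},0)=0$ says that both cars leave their circles along the same directed line. This line is a common tangent.

\begin{lem}\label{lem:matrix}
Assume (\ref{eq:D1}). Then $M_{ij}\ge12k+1$ and $|\phi_{i+}-\phi_{i-}|\le4/(d-3)$. In the tangent play $(i,j)$ both turns end before time $12$, and capture occurs at time $M_{ij}/(k-1)$.
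\end{lem}

\begin{IEEEproof}
First, $M_{ij}\ge F_{ij}(0,0)\ge d-2\pi\ge12k+1$. Next, $|F'_{i+}-F'_{i-}|\le4$, while (\ref{eq:small}) gives $F''_{i+}\le2-\sqrt{d^2-16}\le3-d$ between the two critical points. This proves the second bound. Each turn lasts at most $9\pi/4<12$, and the cars cannot meet by time $12$ because $d>12(k+1)$. After that, (\ref{eq:line}) gives $z_e-z_p=(M_{ij}-(k-1)t)\,u_{\phi_{ij}}$.
\end{IEEEproof}

\section{Main Results}\label{sec:main}

The first theorem is the corrected form of the common-tangent theorem.

\begin{thm}\label{thm:main}
Let Assumption \ref{ass}, (\ref{eq:D1}) and (\ref{eq:D2}) hold, with arbitrary initial headings. Then there is a saddle point $(\gamma_p^*,\gamma_e^*)$ with value
\[
T^*=\frac{1}{k-1}\,\min_i\max_jM_{ij}.
\]
Every pursuer input that captures $\gamma_e^*$ by time $T^*$ produces a tangent play in which neither car completes a revolution. In particular, every play of $\gamma_e^*$ against $\gamma_p^*$, or against any other optimal pursuer strategy, is a tangent play.
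\end{thm}

\begin{IEEEproof}
See Section \ref{sec:proof1}.
\end{IEEEproof}

The second theorem shows that a correction is needed.

\begin{thm}\label{thm:counter}
Let Assumption \ref{ass} hold and let $50\le d<1/(2\sqrt{k-1})$. Let both initial headings be $\pi$, so that the evader is directly behind the pursuer and points the same way. Then (\ref{eq:D0}) holds, but no saddle point has a tangent play among its plays.
\end{thm}

\begin{IEEEproof}
See Section \ref{sec:proof2}.
\end{IEEEproof}

\begin{rem}
The bound in (\ref{eq:D1}) is less than five times that in (\ref{eq:D0}). Since $(k+1)^2\ge4k$, condition (\ref{eq:D1}) implies (\ref{eq:D2}) when $k\ge1.02$. By Theorem \ref{thm:counter}, condition (\ref{eq:D2}) is necessary up to an absolute constant as $k\to1$, for every $r$. One instance of Theorem \ref{thm:counter} is $d=50$, $k=1.00005$.
\end{rem}

\begin{rem}
Suppose that neither initial heading is within $\arcsin(4/d)$ of $0$ modulo $2\pi$, as is the case in Theorem \ref{thm:counter}. Then the lifts $+$ and $-$ turn anticlockwise and clockwise, through less than a revolution. So our four tangent plays follow the four valid tangents of \cite{cc}, and $M/(k-1)$ is the matrix used there. In general it has no pure saddle point; see (\ref{eq:entries}).
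\end{rem}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof1}

\subsection{Strategy of the evader}

We begin with the case in which the evader need not watch the pursuer.

\begin{lem}\label{lem:run}
Suppose that at a time $t_0$ before capture the cars are more than $\pi(k+1)$ apart, and that $\theta_p^i(t_0)$ and $\theta_e^j(t_0)$ are both within $\pi$ of $\phi$. If the evader steers $\theta_e^j$ to $\phi$ from then on, then
\[
T\ge t_0+F_{ij}(\phi,t_0)/(k-1).
\]
If equality holds and $F_{ij}'(\phi,t_0)=0$, the pursuer steers $\theta_p^i$ to $\phi$ from $t_0$ on.
\end{lem}

\begin{IEEEproof}
We may take $t_0=0$ and $T<\infty$. Then $T>\pi$, so the evader's turn is over at capture. By (\ref{eq:line}) and Lemma \ref{lem:support}(a),
\[
h_e^j(\phi,0)+T=\ip{z_e(T)}{u_\phi}=\ip{z_p(T)}{u_\phi}\le h_p^i(\phi,0)+kT .
\]
In case of equality, the pursuer steers to $\phi$ a lift that starts within $\pi$ of $\phi$. If there are two such lifts, they lead to parallel lines $4r$ apart, and $F'_{ij}=0$ puts the evader on the line of $\theta_p^i$.
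\end{IEEEproof}

\begin{prop}\label{prop:evader}
Under (\ref{eq:D0}) and (\ref{eq:D2}), the evader has a strategy $\gamma_e^*$ that ensures $T\ge W/(k-1)$. Equality is possible only in a tangent play in which neither car completes a revolution.
\end{prop}

\begin{IEEEproof}
In each row $i$ choose a column $j(i)$ with the largest entry. Write $W_i=M_{ij(i)}$ and $\phi_i=\phi_{ij(i)}$, and call the tangent play $(i,j(i))$ \emph{plan $i$}. The lift $\theta_e^{j(i)}(0)$ is within $\pi$ of $\phi_i$, since otherwise the other lift would be nearer and would give a larger entry.

\emph{Case 1: $|\phi_i-\theta_p^i(0)|\le\pi$ for some $i$.} The evader follows plan $i$, and Lemma \ref{lem:run} gives both claims. We note for later that $W_i=W$ here, because $W_{-i}\ge F_{-i,j(i)}(\phi_i,0)\ge W_i$.

\emph{Case 2: there is no such $i$.} This means that $\theta_p^-(0)$ lies in $J=(\pi+\phi_-,\pi+\phi_+)$. In plan $i$ the pursuer then turns in the sense $i$, through an angle between $\pi$ and $3\pi/2$.

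Let $x(t)=\theta_p(t)-\theta_p(0)$. Let $Y(x)$ be the net turn that the evader makes in plan $\sgn x$ by the time $r|x|/k$. While $\theta_p^-$ remains in $J$, the evader uses
\[
v_e=v_p/k,\qquad\theta_e(t)=\theta_e(0)+Y(x(t)).
\]
This is admissible, because $Y$ is $(r/k)$-Lipschitz and $|\dot x|\le v_p/r$. During this phase, for either $i$,
\[
\frac{d}{dt}\ip{z_e-z_p}{u_{\phi_i}}=v_p\,f_i(x),\qquad f_i(x):=\frac1k\cos(\theta_e-\phi_i)-\cos(\theta_p-\phi_i),
\]
where both headings are functions of $x$. By (\ref{eq:small}) and (\ref{eq:D2}),
\[
f_i\ge\cos(\phi_+-\phi_-)-\frac1k\ge1-\frac{32}{d^2}-\frac1k\ge0 .
\]
So the cars stay at least $d\cos\phi_i\ge d-2>\pi(k+1)$ apart, and there is no capture if the phase never ends.

Suppose it ends at time $t_0$, with $\theta_p^-(t_0)=\pi+\phi_i$. The two headings are then those that plan $i$ reaches at the time $t_0'=r|x(t_0)|/k\le t_0$. Moreover,
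\[
\int_0^{t_0}v_pf_i(x)\,dt\ge r\,\Big|\int_0^{x(t_0)}f_i(x)\,dx\Big|,
\]
and the right side is the gain of $\ip{z_e-z_p}{u_{\phi_i}}$ in plan $i$ up to time $t_0'$. Hence $F_{ij(i)}(\phi_i,t_0)$ is at least its value in plan $i$ at time $t_0'$, which is $W_i-(k-1)t_0'$.

The evader now steers $\theta_e^{j(i)}$ to $\phi_i$. Since $|\phi_i-\theta_p^i(t_0)|=\pi$, Lemma \ref{lem:run} gives
\[
T\ge t_0-t_0'+W_i/(k-1)\ge W/(k-1).
\]
Equality forces $t_0=t_0'$, so that both cars follow plan $i$ up to $t_0$. By Lemma \ref{lem:run} they also follow it afterwards.
\end{IEEEproof}

\subsection{Strategy of the pursuer}

We need one more inequality for the evader. Let $\beta=\psi-\theta_e$ for any lift. Since $|\dot\beta|\le v_e$, whenever $\cos\beta\le0$ we have
\begin{equation}\label{eq:facing}
\frac{d}{dt}\Big(\ip{z_e}{u_\psi}\pm g(\beta)\Big)=\pm\frac{d|\beta|}{dt}+\Big(v_e\mp\frac{d|\beta|}{dt}\Big)\cos\beta\le\pm\frac{d|\beta|}{dt}.
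\end{equation}

\begin{prop}\label{prop:pursuer}
Under (\ref{eq:D1}), for each $i$ the pursuer has a strategy that ensures $T\le\max_jM_{ij}/(k-1)$.
\end{prop}

\begin{IEEEproof}
Fix $i$ and omit it from the notation. Put $\Delta=|\phi_+-\phi_-|$, where now $\phi_j=\phi_{ij}$. Until time $12$ the pursuer keeps its heading between those of the two tangent plays of row $i$. It then joins the evader's track.

Say that the evader is \emph{facing} when its heading differs from $\pi$ by less than $\pi/4$ modulo $2\pi$. At such times (\ref{eq:facing}) holds for all $\psi\in I$. Let $t_0$ and $t_1$ be the first and last times in $[0,12]$ at which it is not facing, with $t_0=t_1=12$ if there are none. Choose $j$ with $|\theta_e^j(t_0)|\le\pi$. Define
\[
\sigma(t)=\theta_e(t)-\theta_e(0)\quad(t\le t_0),\qquad\dot\sigma=j\quad(t>t_0).
\]
The number $s=t_0-j\sigma(t_0)\ge0$ measures the evader's hesitation. As $|\dot\sigma|\le1$, we have
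\begin{equation}\label{eq:clock}
j\sigma(t)\ge t-s\qquad\text{for all }t .
\end{equation}

Let $\Theta_\pm(t)$ be the heading of a pursuer that steers to $\phi_\pm$. This is the point of the interval $[\theta_p(0)-kt/r,\ \theta_p(0)+kt/r]$ nearest to $\phi_\pm$. Choose $\epsilon=\pm1$ with $\epsilon(\phi_+-\phi_-)\ge0$. On $[0,12]$ the pursuer moves at full speed with heading
\begin{equation}\label{eq:median}
\theta_p(t)=\med\big\{\Theta_+(t),\ \Theta_-(t),\ \theta_p(0)+\epsilon k\sigma(t)/r\big\}.
\end{equation}
This heading is $(k/r)$-Lipschitz and depends only on the evader's past, so it is admissible. Steps 1 and 2 show that the hesitation costs the pursuer at most, and the evader at least,
\[
\mu=\min(s,\,12-3\pi).
\]

\emph{Step 1. If $\hat h_p$ belongs to a pursuer that steers to $\phi_j$ from the start, then}
\begin{equation}\label{eq:step1}
h_p(\psi,12)\ge\hat h_p(\psi,12)-\mu\qquad(\psi\in I).
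\end{equation}
Indeed,
\[
|h_p(\psi,12)-\hat h_p(\psi,12)|\le k\int_0^{12}|\theta_p-\Theta_j|\,dt+2\,|\theta_p(12)-\phi_j| .
\]
Since $|\theta_p-\Theta_j|\le\Delta\le4/(20k+17)$, the right side is at most $(12k+2)\Delta<2.4<12-3\pi$. It remains to bound it by $s$ when $s<12-3\pi$.

Suppose that $\epsilon j=1$, so that $\Theta_{-j}\le\theta_p\le\Theta_j$; the other case is symmetric. The integral is the area of the set of $(t,\vartheta)$ with $\theta_p(t)<\vartheta<\Theta_j(t)$. By (\ref{eq:clock}) and (\ref{eq:median}), every such point satisfies
\[
\phi_{-j}<\vartheta<\phi_j,\qquad t-s<\frac rk\big(\vartheta-\theta_p(0)\big)<t .
\]
So the area is at most $s\Delta$. Also $k(12-s)/r>3\pi>|\phi_j-\theta_p(0)|$, which gives $\theta_p(12)=\phi_j$. The right side is thus at most $ks\Delta\le s$.

\emph{Step 2. There is a lift $\tilde\theta$ of the evader's heading for which $E(\psi,t):=\ip{z_e(t)}{u_\psi}+g(\psi-\tilde\theta(t))$ satisfies}
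\begin{equation}\label{eq:step2}
E(\psi,12)\le h_e^j(\psi,0)+12-\mu\qquad(\psi\in I).
\end{equation}
If the evader is facing throughout $[0,12]$, take $\tilde\theta=\theta_e^{-j}$. Otherwise take the lift with $|\tilde\theta(t_1)|\le3\pi/4$. We claim that
\begin{align*}
h_e^j(\psi,t_0)-h_e^j(\psi,0)&\le t_0-s\le\pi/2,\\
E(\psi,t_1)-h_e^j(\psi,t_0)&\le\max(t_1-t_0,\,2\pi),\\
E(\psi,12)-E(\psi,t_1)&\le\min(12-t_1,\,\pi/2).
\end{align*}
Their sum is at most $\max(12-s,3\pi)=12-\mu$, as required.

The first and third lines follow from (\ref{eq:facing}), since the evader is facing on $[0,t_0)$ and on $(t_1,12]$. If it is facing throughout, the second line is the identity $g(\pi+x)+g(\pi-x)=2\pi$ for $|x|\le\pi$. Otherwise $\theta_e^j(t_0)$ and $\tilde\theta(t_1)$ are both within $\pi$ of $\psi$. Traverse the track from $z_e(t_0)$ to $z_e(t_1)$ in time $L=\max(t_1-t_0,2\pi)$. Apply Lemma \ref{lem:support}(a) to the first half with direction $\psi$, and to the reversed second half with direction $\psi+\pi$. This gives
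\[
\ip{z_e(t_1)-z_e(t_0)}{u_\psi}\le L-g\big(\psi-\theta_e^j(t_0)\big)-g\big(\psi-\tilde\theta(t_1)\big),
\]
which is the second line.

\emph{Step 3. Joining the track.} With all states taken at time $12$, put
\[
\Lambda(\psi)=E(\psi,12)-h_p(\psi,12)=\ip{z_e-z_p}{u_\psi}+r\,g(\psi-\theta_p)+g(\psi-\tilde\theta).
\]
The vector $z_e-z_p$ is within $12(k+1)$ of $(d,0)$, and $12(k+1)+4<d/\sqrt2$. Hence $\Lambda''<0$ on $I$, and $\Lambda'$ has exactly one zero $\psi\in I$.

Consider the path made of an arc of radius $r$ from heading $\theta_p$ to $\psi$, a segment of length $-\Lambda''(\psi)$, and an arc of radius $1$ from heading $\psi$ to $\tilde\theta$. By (\ref{eq:arc}) and $\Lambda'(\psi)=0$, it leads from $z_p$ to $z_e$ and has length $\Lambda(\psi)$.

To bound this length, let $q_e=q(\phi_j)$ be the point in (\ref{eq:line}) for the lift $\theta_e^j$. Put $D=M_{ij}-12k\ge1$ and $\xi=\psi-\phi_j$. The comparison pursuer of Step 1 is at $q_e-Du_{\phi_j}$ at time $12$, with heading $\phi_j$. By (\ref{eq:step1}), (\ref{eq:step2}) and Lemma \ref{lem:support}(b),
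\[
\Lambda(\psi)\le\ip{q_e}{u_\psi}+12-\hat h_p(\psi,12)=12+D\cos\xi+r\,g(\xi)\le12+D .
\]
The last step uses $g(\xi)\le1-\cos\xi$ for $|\xi|\le\pi/2$.

The pursuer drives this path at full speed and then follows the evader's track, which it can do because $r<1$. The gap along this route shrinks at rate at least $k-1$. Therefore
\[
T\le12+\frac{12+D}{k-1}=\frac{M_{ij}}{k-1}.
\]
\end{IEEEproof}

\begin{rem}\label{rem:delay}
Using $\sigma((t-\eta)_+)$ in (\ref{eq:median}), with $\eta>0$, replaces $s$ by $s+\eta$ in Step 1. This adds at most $\eta/(k-1)$ to the bound on $T$. The pursuer then always knows its input some time ahead: until $\min(t+\eta,12)$ at a time $t<12$, and later until it reaches the evader's present position. These steps can accumulate only at capture. So a play against any evader strategy can be built step by step.
\end{rem}

\subsection{The saddle point}

\noindent\textbf{Proof of Theorem \ref{thm:main}:}
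Take $\gamma_e^*$ from Proposition \ref{prop:evader}. Choose a row $i$ with $W_i=W$; in Case 1 of that proposition, take the row used there. Let $\gamma_p^*$ be the strategy of Proposition \ref{prop:pursuer} for this row. The two propositions give every claim except the existence of a play. We check that plan $i$ is one.

By construction, $\gamma_e^*$ answers the pursuer's part of plan $i$ with the evader's part. Conversely, let the evader follow plan $i$. Its lift starts with $|\theta_e^{j(i)}(0)|<5\pi/4$, and it turns at unit rate in the sense $j(i)$ as long as it is facing. So $j=j(i)$ and $s=0$ in Proposition \ref{prop:pursuer}, and Step 1 gives $\theta_p=\Theta_j$ on $[0,12]$. At time $12$ both cars are on the tangent, so the path of Step 3 is a straight segment and the pursuer stays on the tangent.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:counter}}\label{sec:proof2}

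Here $k<1.0001$, so (\ref{eq:D0}) and (\ref{eq:D1}) hold even with $d-1$ in place of $d$. The initial lifts are $\theta_c^\pm(0)=\mp\pi$, and therefore
\[
F_{ij}(\phi,0)=d\cos\phi+\pi(r-1)+\lambda(\phi+\sin\phi),\qquad\lambda=ir-j .
\]
The maximum is at $\phi_{ij}=2\arctan(\lambda/d)$ and equals $m(\lambda)=d+\pi(r-1)+2\lambda\arctan(\lambda/d)$. The function $m$ is even, and $m'(\lambda)\ge3\lambda/d$ on $[0,2]$. Thus
\begin{equation}\label{eq:entries}
M_{++}=M_{--}=A:=m(1-r),\qquad M_{+-}=M_{-+}=B:=m(1+r)\ge A+6r/d .
\end{equation}
By Lemma \ref{lem:matrix}, every tangent play ends at time $A/(k-1)$ or $B/(k-1)$. We show that the value of any saddle point lies strictly between these times.

\subsection{The evader gains by waiting}

Put $\omega=\phi_{--}=-\phi_{++}>0$. The evader stands still until time $t_0=r\omega/k$. Up to then the pursuer's net turn $x$ satisfies $|x|\le\omega$. So $\theta_p^i$ stays within $\pi$ of $\phi_{ii}$ for both $i$, and $\ip{z_p}{u_0}\le0$. Consequently
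\[
h_p^+(-\omega,t)+h_p^-(\omega,t)=2\cos\omega\,\ip{z_p}{u_0}+2r\sin\omega\cos x-2r(\pi-\omega)
\]
does not exceed its initial value. Hence $F_{ii}(\phi_{ii},t_0)\ge A$ for some $i$. The evader now steers $\theta_e^i$ to $\phi_{ii}$, and Lemma \ref{lem:run} gives
\begin{equation}\label{eq:lower}
T\ge t_0+A/(k-1).
\end{equation}

\subsection{The pursuer gains by a feint}

Put $\tau=r/d$. On $[0,\tau]$ the pursuer drives along its clockwise circle at speed $1$. Let $y(t)$ be the evader's net turn, and put $s=\tau-y(\tau)\ge0$. For $\phi\in I$ let $\delta_{ij}(\phi)=F_{ij}(\phi,\tau)-F_{ij}(\phi,0)$.

The line of sight turns by less than $1/100$ in this time. By (\ref{eq:small}), the tangent directions $\bar\phi_{ij}$ of the state at time $\tau$ still lie in $I$. The matrix of that state therefore has entries
\[
\bar M_{ij}=F_{ij}(\bar\phi_{ij},\tau)\le M_{ij}+\delta_{ij}(\bar\phi_{ij}).
\]

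By (\ref{eq:rate}), $\delta_{ij}\le4\tau$. So (\ref{eq:entries}) shows that both diagonal entries are at most $B-2\tau$.

Next, $h_p^-$ grows by exactly $\tau$, and by (\ref{eq:facing}) $h_e^+$ grows by at most $y(\tau)$. Hence
\[
\bar M_{-+}\le B-s .
\]

For the last entry, (\ref{eq:rate}) and $v_e\ge\dot y$ give
\[
\partial_th_p^+=-1-2\cos(\phi+t/r),\qquad\partial_th_e^-\le-\big(1+2\cos(\phi-y)\big)\dot y .
\]
Integrating, and using $y(\tau)=\tau-s$, we obtain
\[
\delta_{+-}(\phi)\le3s-2\int_0^\tau\big(\cos(\phi-t)-\cos(\phi+t/r)\big)\,dt .
\]
At $\phi=\bar\phi_{+-}$ we have
\[
0=F'_{+-}(\phi,\tau)\ge-d\sin\phi-2\tau+1+\cos(\phi-y(\tau))\ge1-d\sin\phi .
\]
Thus $\phi\ge\sin\phi\ge1/d>\tau$, and the integrand is at least $\cos\phi-\cos(\phi+t/r)\ge t/(rd)$. It follows that
\[
\bar M_{+-}\le B+3s-\tau/d^2 .
\]

Whatever $s$ is, one of the numbers $-s$ and $3s-\tau/d^2$ is at most $-\tau/(4d^2)$. So in one row of $\bar M$ both entries are at most $B-\tau/(4d^2)$. The pursuer applies Proposition \ref{prop:pursuer} to that row, with the delay $\eta$ of Remark \ref{rem:delay}. Since $k-1<1/(4d^2)$, for small $\eta$ this ensures
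\begin{equation}\label{eq:upper}
T\le\tau+\frac{B-\tau/(4d^2)+\eta}{k-1}<\frac{B}{k-1}.
\end{equation}

Both strategies of this section fix their inputs in advance, step by step, so each has a play against any strategy of the opponent. By (\ref{eq:lower}) and (\ref{eq:upper}), the value of any saddle point satisfies $A<(k-1)T^*<B$. Its plays end at time $T^*$, so none of them is a tangent play.\hfill$\blacksquare$

\section{Conclusion}

Under (\ref{eq:D1}) and (\ref{eq:D2}), the game of two cars with a superior pursuer has a saddle point in non-anticipative strategies whose plays follow a common tangent. The proof needs only the function $h$ and one explicit strategy for each player. The original condition (\ref{eq:D0}) is not sufficient, because at nearly equal speeds the pursuer can profit from a feint.

We have not determined the exact threshold. For $k\ge1.4$, condition (\ref{eq:D0}) implies (\ref{eq:D2}), so the evader's guarantee in Proposition \ref{prop:evader} holds at the distance stated in \cite{cc}. Whether the pursuer's guarantee also holds at that distance remains open. So does the form of optimal play in the counterexample.

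\end{document}
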